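# How Many Rank-one Measurements Can Spectral Matrix Sensing Omit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-one matrix sensing recovers a positive definite matrix $A_\star\in\mathbb R^{n\times n}$ from exact values $u^\top A_\star u$. Qin, Song and Zhang [QSZ23] proposed dropping the low-rank assumption and settling for an approximation. They left open how to achieve the spectral guarantee $(1-\delta)A_\star\preceq\widehat A\preceq(1+\delta)A_\star$ from measurements alone. Exact recovery takes $N=n(n+1)/2$ measurements. We determine, up to constant factors, how many of them this relaxation saves when the eigenvalues of $A_\star$ lie in $[1/\kappa,1]$, $\kappa\ge2$, and the success probability is $0.9$.

For $\delta\le1/2$, the best adaptive algorithm uses $N-\Theta(\delta^2n^2/\kappa)$ measurements, with the saving rounded down. For $\delta$ below an absolute constant, the best nonadaptive algorithm uses $N-\Theta(\delta^2n^2/\kappa^{4/3})$, up to one measurement. The lower bounds hold for arbitrary linear measurements, and the algorithms use only rank-one measurements.

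## 1 Introduction

In matrix sensing, an unknown matrix must be reconstructed from linear measurements such as $u^\top A_\star u$. A symmetric $n\times n$ matrix has $N:=n(n+1)/2$ free entries, and the vectors $e_i$ and $e_i+e_j$ reveal them with exactly $N$ measurements. Far fewer suffice at low rank [ZJD15, CZ15, KRT17].

Qin, Song and Zhang [QSZ23] allow full rank and relax the accuracy instead. Their main algorithm approximately fits the given measurements. They also formulate a spectral guarantee, but obtain it only with an oracle for $A\mapsto A_\star^{-1/2}AA_\star^{-1/2}$, and they leave the removal of that oracle open. This raises two questions:

- **Q1. Compression:** how many of the $N$ measurements does a spectral approximation allow us to omit?
- **Q2. Adaptivity:** can we omit more if each measurement may depend on the earlier answers?

We study them in the following form.

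**Problem 1.1 (Spectral matrix sensing).** Let $n\ge2$, $\kappa\ge2$ and $\delta\in(0,1)$ be given. An unknown symmetric matrix satisfies $\kappa^{-1}I\preceq A_\star\preceq I$. Choose $u_1,\dots,u_m\in\mathbb R^n$, observe the exact values $u_i^\top A_\star u_i$, and output $\widehat A$ with
$$(1-\delta)A_\star\preceq\widehat A\preceq(1+\delta)A_\star. \tag{1}$$
The algorithm may be randomized. It must succeed with probability at least $0.9$ for every such $A_\star$.

Let $m_{\rm ad}$ be the least sufficient $m$. Let $m_{\rm na}$ be the least sufficient $m$ when all vectors are chosen before any answer is seen.

Three remarks are in order. First, we count measurements in exact real arithmetic and do not study running time. Second, deterministic algorithms need all $N$ measurements unless the problem is trivial (Fact 3.1). Third, known general results give lower bounds of order $n^2$ for small $\delta$ (Section 2). They leave open whether half of the measurements can be omitted, or none. The quantity to determine is therefore $N-m$.

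Our contributions are the following:

- We construct a distribution on which no adaptive algorithm omits more than $O(\delta^2n^2/\kappa)$ measurements, for $\delta\le1/2$.
- We give an adaptive algorithm that matches this bound, with no logarithmic loss.
- For small $\delta$, we prove matching nonadaptive bounds, in which the exponent of $\kappa$ is $4/3$.

The adaptive lower bound compares two matrices that produce the same answers, both drawn from a density built on a matrix $\cosh$ potential. The adaptive algorithm runs Krylov steps until a random stopping time. It then isolates a well-conditioned Schur complement of order about $n/\sqrt\kappa$.

Our main results are below, where $c,C,\delta_0>0$ are absolute constants.

**Theorem 1.2 (Adaptive; from Theorems 5.1 and 6.1).** For all $n\ge2$, $\kappa\ge2$ and $0<\delta\le1/2$,
$$\Big\lfloor c\,\frac{\delta^2n^2}{\kappa}\Big\rfloor\le N-m_{\rm ad}\le C\,\frac{\delta^2n^2}{\kappa}.$$
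If $1/2<\delta<1$ and $2\le\kappa\le n^2$, the same bounds hold with $\delta^2/\kappa$ replaced by $\min\{1,\frac1{(1-\delta)\kappa}\}$.

**Theorem 1.3 (Nonadaptive; from Theorem 7.1).** For all $n\ge2$, $\kappa\ge2$ and $0<\delta\le\delta_0$,
$$\Big\lfloor c\,\frac{\delta^2n^2}{\kappa^{4/3}}\Big\rfloor\le N-m_{\rm na}\le 1+C\,\frac{\delta^2n^2}{\kappa^{4/3}}.$$

In both theorems, the right-hand inequality also holds for arbitrary linear measurements.

For $\delta\le1/2$ and $\kappa>C\delta^2n^2$, not even one measurement can be omitted. This covers the formulation in [QSZ23], which places no bound on $\kappa$. For a fixed $\delta\le\delta_0$ and $\kappa=n^{3/2}$, adaptive algorithms omit $\Theta(\sqrt n)$ measurements and nonadaptive algorithms omit $O(1)$. We do not obtain matching adaptive bounds when both $\delta>1/2$ and $\kappa>n^2$, or matching nonadaptive bounds when $\delta>\delta_0$.

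## 2 Related Work

**Matrix sensing and sketching.** Low-rank recovery from rank-one measurements is studied in [ZJD15, CZ15, KRT17], and Kacham and Woodruff [KW23] prove tradeoffs between measurements and rounds for low-rank recovery. Quadratic lower bounds are known for the bit size of sketches of quadratic forms [ACK+16] and for linear sketches of the operator norm [LW16]. These results do not determine $N-m$ in Problem 1.1.

**Information-based complexity.** Building on Heinrich [Hei92], Kunsch [Kun17] bounds the error of any randomized adaptive algorithm with $m$ measurements from below. The bound is a constant times the radius of the largest $2m$-dimensional ball in the input class. Here it shows that a small constant expected error needs about $N/2$ measurements, and it gives nothing beyond that point. Krieg, Novak and Ullrich [KNU26] bound the benefit of adaptivity on general convex classes, also with a factor two in the number of measurements. For a separation between adaptive and nonadaptive randomized algorithms in vector recovery, see [KNW24].

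**Lower bounds from random positive definite matrices.** Braverman, Hazan, Simchowitz and Woodworth [BHSW20] use Wishart matrices against adaptive matrix-vector queries. The closest work to our adaptive lower bound is by Dorn et al. [DDL+26]. They show that minimizing a quadratic from exact values takes $\Omega(n\min\{n,\sqrt\kappa\})$ queries. Their proof restricts a Wishart density to the affine space consistent with the answers and applies a trace identity there. We follow that outline, with a different density and an identity for two samples.

**Borrowed tools.** The density in Section 5 is a matrix generalized inverse Gaussian law [LW00]. We compute moments by the integration by parts known in random matrix theory as the loop equations. The nonadaptive lower bound is an argument of van Trees type [GL95]. Polynomial filtering of a Gaussian block is standard in block Krylov methods [MM15].

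## 3 Preliminary

**Notations.** The space $\mathbb S^n$ of symmetric matrices has inner product $\langle B,B'\rangle=\operatorname{tr}[BB']$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a subspace $\mathcal H\subseteq\mathbb R^n$, $B_{\mathcal H}$ is the compression of $B$ to $\mathcal H$. For a subspace $\mathcal V\subseteq\mathbb S^n$, $\Pi_{\mathcal V}$ is the orthogonal projection onto it.

From now on $A$ is the unknown matrix and $P:=A^{-1}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Algorithms are Borel measurable. By scaling, the interval $[1/\kappa,1]$ may be replaced by any known interval $[\lambda,\kappa\lambda]$.

### 3.1 Fibers of an algorithm

The following two statements are standard. For the second, see [KNU26, Eq. (3.8)] or [DDL+26, Section 4].

**Fact 3.1.** If $\frac{1+\delta}{1-\delta}<\kappa$, every deterministic algorithm needs $N$ measurements.

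*Proof.* Run the algorithm on $\frac{1+1/\kappa}2I$. If it makes fewer than $N$ measurements, they all vanish on some $G\in\mathbb S^n$ with $\|G\|=1$. The matrices $\frac{1+1/\kappa}2I\pm\frac{1-1/\kappa}2G$ give the same answers. On an extreme eigenvector of $G$, their quadratic forms equal $1$ and $1/\kappa$, so no output is valid for both. ∎

**Lemma 3.2.** Let $A$ have density $f$ on $\mathbb S^n$. Consider a deterministic adaptive algorithm with $N-D$ linear measurements, with any redundant measurement replaced by an independent one. Given its answers, $A$ lies in a $D$-dimensional affine space, called the *fiber*. Its conditional density there is proportional to $f$.

*Proof.* By Gram–Schmidt, we may assume that the measurement matrices are orthonormal along every run. Given the first $t-1$ answers, the next measurement is a fixed coordinate of the current affine space. Apply Fubini's theorem and induct on $t$. ∎

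### 3.2 Properties of log-concave measures

**Fact 3.3.** In Parts 1 and 2, the density is proportional to $e^{-U}$ on an open convex set, where $U$ is smooth and $\nabla^2U\succ0$.

1. [BL76] Every smooth $h\in L^2$ satisfies $\operatorname{Var}h\le\mathbb E\langle(\nabla^2U)^{-1}\nabla h,\nabla h\rangle$.
2. [Led01] If $\nabla^2U\succeq n\,\mathrm{Id}$ and $h$ is $1$-Lipschitz, then $\Pr[|h-\mathbb Eh|\ge t]\le2e^{-nt^2/2}$.
3. [Bor74] Let $Y$ be any log-concave random vector with $\Pr[\|Y\|\le\rho]\ge3/4$ in some norm. Then $\Pr[\|Y\|>t\rho]\le3^{-(t+1)/2}$ for $t\ge1$.

For $X\succ0$ and $z\ge0$, put $R_z:=(X+zI)^{-1}$ and $R:=R_0$. For symmetric $B$, the map $E\mapsto BEB$ on $\mathbb S^n$ has trace $\frac12((\operatorname{tr}B)^2+\operatorname{tr}B^2)$. Applying $\mathbb E\operatorname{div}F=\mathbb E\langle\nabla U,F\rangle$ to $F=I$ and $F=R_z$ therefore gives
$$\mathbb E\operatorname{tr}\nabla U=0,\qquad \tfrac12\mathbb E\big[(\operatorname{tr}R_z)^2+\operatorname{tr}R_z^2\big]=-\mathbb E\langle\nabla U,R_z\rangle. \tag{2}$$
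Our densities decay exponentially at infinity and vanish to high order on the boundary of the positive definite cone. Hence no boundary terms appear.

### 3.3 Column queries and Schur complements

We describe our algorithms in a slightly stronger model. A *column algorithm* keeps an unexplored subspace $\mathcal H$, initially $\mathbb R^n$, and knows $Ax$ for all $x\perp\mathcal H$.

A *column query* chooses a unit vector $x\in\mathcal H$. It measures $x^\top Ax$ and the values $x^\top Ay_j$ for an orthonormal basis $(y_j)$ of $\mathcal H\cap x^\perp$, which becomes the new $\mathcal H$. Reaching $\dim\mathcal H=k$ costs exactly $N-k(k+1)/2$ measurements. The algorithm ends with one batch of linearly independent rank-one measurements whose vectors lie in $\mathcal H$.

**Lemma 3.4 (Simulation).** Suppose a column algorithm with $m$ measurements succeeds with probability $0.92$ for the parameters $(4\kappa,\delta/3)$. Then $m$ rank-one measurements solve Problem 1.1 for $(\kappa,\delta)$. The simulation preserves nonadaptivity.

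The proof is in Appendix A.1.

The Schur complement of $A$ on $\mathcal H$ is
$$S_{\mathcal H}:=(P_{\mathcal H})^{-1}=A_{\mathcal H}-K_{\mathcal H},\qquad K_{\mathcal H}:=A_{\mathcal H,\mathcal H^\perp}(A_{\mathcal H^\perp})^{-1}A_{\mathcal H^\perp,\mathcal H}.$$
The algorithm knows $K_{\mathcal H}$, and $\kappa^{-1}I\preceq S_{\mathcal H}\preceq I$. The *completion* of an estimate $\widehat S$ is the matrix $\widehat A$ obtained by writing $\widehat S+K_{\mathcal H}$ in the unexplored block. We have $\widehat A-A=0\oplus(\widehat S-S_{\mathcal H})$ and $0\oplus S_{\mathcal H}\preceq A$. Thus
$$\|\widehat S-S_{\mathcal H}\|\le\delta\,\lambda_{\min}(S_{\mathcal H})\quad\Longrightarrow\quad\widehat A\text{ satisfies (1)}. \tag{3}$$

### 3.4 Properties of random subspaces

**Fact 3.5.** Let $g\in\mathbb R^h$ and $\Omega\in\mathbb R^{h\times b}$ have independent standard Gaussian entries.

1. (Hanson–Wright [Ver18]) $\Pr[|g^\top Bg-\operatorname{tr}B|>C(\sqrt t\|B\|_F+t\|B\|)]\le2e^{-t}$.
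2. [Gor88] If a closed set $T$ of unit vectors has $\mathbb E\sup_{x\in T}\langle g,x\rangle\le c\sqrt b$, then $T\cap\ker\Omega^\top=\emptyset$ with probability at least $1-Ce^{-cb}$.
3. [RV09] If $b\le h/2$, then $\Omega^\top\Omega\succeq chI$ with probability at least $0.995$.
4. [Mec19] If $F:SO(h)\to\mathbb R$ is $L$-Lipschitz in Frobenius norm, then $\Pr[|F-\mathbb EF|\ge t]\le2e^{-cht^2/L^2}$ under Haar measure.

We prove the next two lemmas in Appendices A.2 and A.3.

**Lemma 3.6 (Compression).** Let $B\in\mathbb S^h$ be positive definite. Let $\mathcal F$ be a uniformly random subspace of dimension $1\le k\le h/2$. With probability at least $0.99$,
$$\Big\|B_{\mathcal F}-\frac{\operatorname{tr}B}hI\Big\|\le\frac Ch\Big(\sqrt{k\|B\|\operatorname{tr}B}+k\|B\|\Big).$$
On this event, $B_{\mathcal F}$ has condition number at most $3$ if $\operatorname{tr}B\ge C'k\|B\|$, for an absolute constant $C'$.

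**Lemma 3.7 (Omitting $s^2$ measurements).** Let $k\ge4$ and $1\le s\le k/2$ be integers. There is a random $s^2$-dimensional space $\mathcal V\subset\mathbb S^k$ of traceless matrices with the following properties:

- $\mathcal V^\perp$ has a basis of matrices $uu^\top$.
- For each fixed $B\in\mathbb S^k$, we have $\|\Pi_{\mathcal V}B\|\le C(s/k)\|B\|$ with probability at least $0.99$.

## 4 Technique Overview

This section is informal, and the proofs do not rely on it.

**Adaptive lower bound.** Draw $A$ from a density $e^{-U}$, and draw a second matrix $A'$ from the same fiber. If the algorithm succeeds on both, they are within relative distance $\delta$. Stretching the pair about its midpoint increases volume at rate $D=N-m$, and only the curvature of $U$ can offset this growth. So $D$ is at most about $\delta^2$ times the curvature of $U$ in the relative operator norm.

The algorithm chooses the fiber, so the curvature must be small in every direction. The Wishart barrier $-\log\det$ charges all $n$ eigenvalues equally, which would lose a factor of about $\sqrt\kappa$ in this argument. The barrier $\operatorname{tr}[(A-\lambda I)^{-1}]$ mainly charges the smallest eigenvalues. It gives curvature of order $n^2/\kappa$.

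**Adaptive algorithm.** Lemma 3.7 saves about $\delta^2k^2$ measurements on a well-conditioned Schur complement of order $k$. A random subspace supplies such a complement when $k\lesssim\operatorname{tr}P/\|P\|$. If this ratio is much smaller than $n/\sqrt\kappa$, a small Krylov space captures the large eigenvalues of $P$. Exploring it divides our bound on $\|P\|$ by four.

A Krylov step also tells us which case we were in. However, it may destroy a large ratio while detecting it. We therefore stop at a random time, which is unlikely to fall immediately after the destructive step.

**Nonadaptive measurements.** Take a random block of order $k\approx n/\kappa^{2/3}$. Either its Schur complement is well conditioned, or all eigenvalues of that complement are at least of order $\kappa^{-1/3}$. The block of $A$ itself lies within $O(\kappa^{-1/3})$ of a scalar matrix. In either case there is an accurate estimator.

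For the lower bound, we tune a Gaussian density on the cone to the point where the two cases meet. Since the fiber directions are now fixed, we can average over rotations and need not control every direction.

## 5 Lower bound for adaptive measurements

This section proves the following theorem.

**Theorem 5.1.** Suppose a randomized adaptive algorithm solves Problem 1.1 with $N-D$ arbitrary linear measurements.

- If $\delta\le1/2$, then $D\le C\delta^2n^2/\kappa$.
- If $\delta>1/2$ and $\kappa\le n^2$, then $D\le Cn^2/((1-\delta)\kappa)$.

Section 5.1 defines the hard distribution. Sections 5.2–5.4 analyze it.

### 5.1 Hard distribution

Set
$$\sigma:=n^2/\kappa,\qquad\tau:=\max\{\sigma,\sigma^{2/3}\}\le n^2,\qquad\beta:=\tau^{3/2}/n,\qquad\lambda:=C_1n/\kappa,$$
where $C_1$ is a large constant. Draw $X\succ0$ with density proportional to $e^{-U}$, where
$$U:=\operatorname{tr}X+\beta\operatorname{tr}X^{-1}=2\sqrt\beta\,\operatorname{tr}\big[\cosh\log(X/\sqrt\beta)\big].$$
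Put $A:=X+\lambda I$. We also view $U$ as a function of $A$. The density $f$ of $A$, extended by zero, is smooth on $\mathbb S^n$. Define
$$W(A):=\beta\operatorname{tr}[A^2R^3]=\beta\operatorname{tr}[R+2\lambda R^2+\lambda^2R^3].$$
This function is convex, since it is the trace of a convex scalar function of $X$.

**Lemma 5.2.** We have $\lambda I\preceq A\preceq\kappa\lambda I$ with probability at least $0.99$. Moreover, $\mathbb EW(A)\le C\tau$.

We prove this in Section 5.3.

### 5.2 Analysis of One Fiber

Fix a fiber with direction space $\mathcal V$ of dimension $D\ge1$. Let $A,A'$ be independent samples from the conditional law on it. Define
$$M:=\tfrac12(A+A'),\qquad E:=\tfrac12(A-A'),\qquad r:=\|M^{-1/2}EM^{-1/2}\|<1.$$

**Lemma 5.3 (Two samples).** For every Lipschitz $\chi:[0,\infty)\to[0,1]$ supported in $[0,1)$,
$$\mathbb E[D\chi(r)+r\chi'(r)]\le\mathbb E\Big[\chi(r)\frac{2r^2}{1-r}\big(W(A)+W(A')\big)\Big].$$

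*Proof.* Given $M$, the matrix $E\in\mathcal V$ has density proportional to $f(M+E)f(M-E)$, and $r$ is a norm of $E$. The compactly supported Lipschitz field $E\mapsto\chi(r)E$ has divergence $D\chi(r)+r\chi'(r)$. Integration by parts gives
$$\mathbb E[D\chi(r)+r\chi'(r)]=\mathbb E\big[\chi(r)\langle\nabla U(A)-\nabla U(A'),E\rangle\big]. \tag{4}$$

We next bound the Hessian at any point $B=X+\lambda I$ with $X\succ0$. Work in an eigenbasis of $X$, with eigenvalues $x_i$. Put
$$H:=B^{-1/2}EB^{-1/2},\qquad a_i:=\frac{x_i+\lambda}{x_i^2},\qquad b_i:=\frac{x_i+\lambda}{x_i}.$$
Both $a_i$ and $b_i$ decrease with $x_i$, so $a_ib_j+a_jb_i\le a_ib_i+a_jb_j$. Hence
$$
\begin{aligned}
\nabla^2U(B)[E,E]&=2\beta\operatorname{tr}[R^2ERE]=2\beta\sum_{i,j}a_ib_jH_{ij}^2\\
&\le2\beta\sum_ia_ib_i\sum_jH_{ij}^2\le2\|H\|^2W(B),
\end{aligned}
$$
where the third step uses the symmetry of $H$, and the last uses $\sum_jH_{ij}^2\le\|H\|^2$.

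Apply this at $B_t:=M+tE$ for $t\in[-1,1]$. Since $B_t\succeq(1-|t|r)M$, the corresponding $H$ has norm at most $r/(1-|t|r)$. Convexity gives $W(B_t)+W(B_{-t})\le W(A)+W(A')$. Therefore
$$
\begin{aligned}
\langle\nabla U(A)-\nabla U(A'),E\rangle&=\int_{-1}^1\nabla^2U(B_t)[E,E]\,dt\\
&\le2\big(W(A)+W(A')\big)\int_0^1\frac{r^2\,dt}{(1-tr)^2}.
\end{aligned}
$$
The last integral equals $r^2/(1-r)$. Substituting into (4) proves the lemma. ∎

### 5.3 Technical Claims

Write $T:=\beta\operatorname{tr}R$.

**Claim 5.4.** $\mathbb ET\le3\tau$ and $\beta\,\mathbb E\operatorname{tr}R^3\le n^2(12/\tau+2/\tau^2)$.

*Proof.* Since $\nabla U=I-\beta R^2$, Eq. (2) gives $\beta\,\mathbb E\operatorname{tr}R^2=n$ and
$$\tfrac12\mathbb E\big[(\operatorname{tr}R_z)^2+\operatorname{tr}R_z^2\big]=\beta\,\mathbb E\operatorname{tr}[R^2R_z]-\mathbb E\operatorname{tr}R_z. \tag{5}$$
For $z>0$ the right side is at most $n/z$, so $\mathbb E\operatorname{tr}R_z\le\sqrt{2n/z}$. Also $R\preceq R_z+zR^2$. Taking $z=\tau/n$ yields
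$$\mathbb ET\le\beta\sqrt{2n/z}+zn\le3\tau.$$

The function $T$ is homogeneous of degree $-1$ in $X$, and $\nabla^2U=\nabla^2T$. Euler's identity gives $(\nabla^2U)X=-2\nabla T$ and $\langle\nabla T,X\rangle=-T$. By Fact 3.3(1), $\operatorname{Var}T\le\mathbb ET/2$. Thus $\mathbb ET^2\le9\tau^2+2\tau$.

Finally, Eq. (5) at $z=0$ and $\operatorname{tr}R^2\le(\operatorname{tr}R)^2$ give
$$\beta\,\mathbb E\operatorname{tr}R^3\le\frac{\mathbb ET^2}{\beta^2}+\frac{\mathbb ET}\beta\le\frac{9n^2}\tau+\frac{2n^2}{\tau^2}+\frac{3n}{\sqrt\tau}.$$
The claim follows from $\sqrt\tau\le n$. ∎

**Claim 5.5.** $\mathbb E\|X\|\le Cn$.

*Proof.* Fix a unit vector $v$ and substitute $X=BYB$, where $B=(I+vv^\top)^{1/2}$. The Jacobian is $2^{(n+1)/2}$, and
$$\operatorname{tr}Y=\operatorname{tr}X-\tfrac12v^\top Xv,\qquad \operatorname{tr}Y^{-1}=\operatorname{tr}R+v^\top Rv.$$
Hence
$$\mathbb E\exp\big(\tfrac12v^\top Xv-\beta v^\top Rv\big)=2^{(n+1)/2}.$$
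Average this identity over uniform $v$. Given $X$ with top unit eigenvector $e$, restrict the average to $\{|\langle v,e\rangle|\ge1/2\}$. This set has measure at least $e^{-Cn}$, and $v^\top Xv\ge\|X\|/4$ on it.

The mean of $vv^\top$ on this set puts weight at least $1/n$ on $e$ and is scalar on $e^\perp$. Since $e$ is a bottom eigenvector of $R$, the mean of $\beta v^\top Rv$ there is at most $T/n$. Jensen's inequality, first in $v$ and then in $X$, gives
$$\mathbb E[\|X\|/8-T/n]\le Cn.$$
Now use $\mathbb ET\le3\tau\le3n^2$. ∎

*Proof of Lemma 5.2.* We have $(\kappa-1)\lambda\ge C_1n/2$. For large $C_1$, Claim 5.5 and Markov's inequality give the first assertion.

For the second, use $A^2\preceq2X^2+2\lambda^2I$, $\lambda=C_1\sigma/n$ and Claim 5.4:
$$\mathbb EW\le6\tau+2C_1^2\sigma^2(12/\tau+2/\tau^2)\le C\tau.$$
The last step holds because $\sigma^2\le\min\{\tau^2,\tau^3\}$. ∎

### 5.4 Averaging over all fibers

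*Proof of Theorem 5.1.* Assume $D\ge1$. By Lemma 5.2 and averaging, we can fix the random seed so that the algorithm succeeds with probability at least $0.89$ over $A$. Draw $A'$ independently from the fiber of $A$, using Lemma 3.2.

By Jensen's inequality, the common output is valid for both matrices with probability at least $0.89^2>0.79$. In that case $(1-\delta)A\preceq(1+\delta)A'$ and $(1-\delta)A'\preceq(1+\delta)A$, which means $r\le\delta$.

For $r_1\in(\delta,1)$, let $\chi$ equal $1$ on $[0,\delta]$, vanish on $[r_1,\infty)$, and be linear in between. Averaging Lemma 5.3 over the fibers gives
$$0.79D-0.21\frac{r_1}{r_1-\delta}\le\frac{4r_1^2}{1-r_1}\,\mathbb EW.$$

Suppose $\delta\le1/2$, and take $r_1=3\delta/2$. The left side is $0.79D-0.63\ge0.16D$, so $D\le C\delta^2\tau$. Since $D\ge1$, this forces $\sigma\ge c$, and then $\tau\le C\sigma$. Thus $D\le C\delta^2\sigma$.

Suppose $\delta>1/2$ and $\kappa\le n^2$. Then $\tau=\sigma\ge1$. Taking $r_1=(1+\delta)/2$ gives $D\le C\sigma/(1-\delta)$. ∎

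## 6 An optimal adaptive algorithm

We now match Theorem 5.1.

**Theorem 6.1.** If $\delta\le1/2$, then $m_{\rm ad}\le N-\lfloor c\delta^2n^2/\kappa\rfloor$. If $\delta>1/2$, then $m_{\rm ad}\le N-\lfloor cn^2\min\{1,\frac1{(1-\delta)\kappa}\}\rfloor$.

Section 6.1 gives the algorithm. Sections 6.2 and 6.3 prove that it is correct.

### 6.1 Algorithm

For odd $d$, define the polynomial $q_d$ of degree $(d-1)/2$ by
$$q_d(\sin^2\theta)=\frac{\sin d\theta}{d\sin\theta}.$$
Then $q_d(x)^2\le1/(d^2x)$ on $(0,1]$. If $x=\sin^2\theta\le1/d^2$ with $\theta\in[0,\pi/2]$, then $d\theta\le\pi/2$, and so $q_d(x)\ge2/\pi$. Therefore
$$d^2q_d(x)^2\le\frac1x\le d^2+4L\,q_d(x)^2\qquad\text{for }x\in[1/L,1]. \tag{6}$$

Below, $C_0$ is a large constant. The constants $c_1,c_2,c_3$ are small and are chosen in that order.

**Algorithm 1: Adaptive spectral sensing.**

Procedure $\mathrm{Step}(L,b)$:

1. Set $S\gets S_{\mathcal H}$. Let $d$ be the largest odd integer with $d\le\sqrt{L/8}$.
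2. Let $\Omega$ have $b$ independent standard Gaussian columns in $\mathcal H$.
3. For $j=0,\dots,(d-1)/2$, explore each column of $S^j\Omega$.
4. Return **pass** if $\|q_d(S)\Omega\|_F^2\le b^2/(64C_0)$, and **fail** otherwise.

Main procedure:

1. Set $\mathcal H\gets\mathbb R^n$, $b\gets\lfloor c_1n/\sqrt\kappa\rfloor$, $k\gets\lfloor c_2b\rfloor$ and $s\gets\lfloor c_3\delta k\rfloor$.
2. For $i=1,2,\dots$, as long as $L_i:=\kappa/4^{i-1}\ge8$:
   - Draw $t_i$ uniformly from $\{0,\dots,200i^2-1\}$.
   - Call $\mathrm{Step}(L_i,ib)$ up to $t_i$ times, stopping at the first pass.
   - If no call passed, leave the loop.
3. Draw a uniform $k$-dimensional subspace $\mathcal F\subset\mathcal H$. Make column queries until the unexplored space is $\mathcal F$.
4. Draw $\mathcal V$ on $\mathcal F$ as in Lemma 3.7, and measure the rank-one basis of $\mathcal V^\perp$.
5. Return the completion of $\widehat S:=\Pi_{\mathcal V^\perp}S_{\mathcal F}$.

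To *explore* $x$ means to make a column query along its projection onto the current unexplored space, if that projection is nonzero. Afterwards $Ax$ is known, and hence so is $Sx$. The operator $S$ stays fixed during a call. Each call makes at most $bd$ column queries.

### 6.2 Analysis of One Iteration

**Lemma 6.2.** Suppose $L\ge8$ and $\|P_{\mathcal H}\|\le L$. Let $\mathcal H'$ be the unexplored space after $\mathrm{Step}(L,b)$. With probability at least $1-Ce^{-cb}$, both of the following hold:

- If the call passes, then $\|P_{\mathcal H'}\|\le L/4$.
- If the call fails, then $\operatorname{tr}P_{\mathcal H}\ge cLb$.

Note that the second conclusion concerns the space *before* the call.

*Proof.* Put $B:=q_d(S)$ and $\phi:=\|B\|_F^2$. With probability at least $1-Ce^{-cb}$,
$$b\phi/2\le\|B\Omega\|_F^2\le2b\phi \tag{7}$$
and
$$\|Bv\|^2\le C_0\phi/b\quad\text{for every unit }v\in\mathcal H\text{ with }\Omega^\top Bv=0. \tag{8}$$
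Both statements are trivial if $\phi=0$. Otherwise, Eq. (7) is Fact 3.5(1) applied to $I_b\otimes B^2$. For Eq. (8), let $\rho^2=C_0\phi/b$ and apply Fact 3.5(2) to the unit vectors in the ellipsoid $\{\rho^{-1}Bv:\|v\|\le1\}$. Their Gaussian width is at most $\sqrt\phi/\rho=\sqrt{b/C_0}$.

If the call passes, Eq. (7) gives $\phi\le b/(32C_0)$. Every unit $v\in\mathcal H'$ is orthogonal to the columns of $B\Omega$, so $\|Bv\|^2\le1/32$ by Eq. (8). Since $P_{\mathcal H}=S^{-1}$, Eq. (6) gives
$$v^\top Pv\le d^2+4L\|Bv\|^2\le L/4.$$

If the call fails, Eq. (7) gives $\phi\ge b/(128C_0)$. By Eq. (6) and $d^2\ge L/72$, we get $\operatorname{tr}P_{\mathcal H}\ge d^2\phi\ge cLb$. ∎

### 6.3 Analysis of multiple iterations

**Lemma 6.3.** Suppose $b$ exceeds a sufficiently large constant. At the end of the loop, $\dim\mathcal H\ge n/2$. With probability at least $0.98$, we also have $\operatorname{tr}P_{\mathcal H}\ge cb\|P_{\mathcal H}\|$.

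*Proof.* For small $c_1$, the number of column queries in the loop is at most
$$\sum_{i\ge1}200i^2\cdot ib\cdot2^{1-i}\sqrt\kappa\le Cb\sqrt\kappa\le n/2.$$

For the analysis of phase $i$, imagine continuing its calls until the first pass or until $200i^2$ calls have been made. Let $j_i$ be the index of the first pass, with $j_i=\infty$ if there is none. Given the start of the phase, this imagined run is independent of $t_i$. Hence the probability that $j_i=t_i+1$ in some phase is at most $\sum_i1/(200i^2)<0.01$.

Passes maintain the invariant $\|P_{\mathcal H}\|\le L_i$ as long as the conclusions of Lemma 6.2 hold. The probability of a first violation of those conclusions, among all real and imagined calls, is at most $\sum_i200i^2Ce^{-cib}\le0.01$. Exclude both bad events.

Suppose the loop is left in phase $i$ because no call passed. Then $j_i>t_i$, and hence $j_i>t_i+1$. The imagined next call therefore fails. It starts from the final space $\mathcal H$, so Lemma 6.2 gives
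$$\operatorname{tr}P_{\mathcal H}\ge cL_ib\ge cb\|P_{\mathcal H}\|.$$

Otherwise the loop ends with $\|P_{\mathcal H}\|<8$. Since $P_{\mathcal H}\succeq I$, we then have $\operatorname{tr}P_{\mathcal H}\ge n/2\ge b\|P_{\mathcal H}\|/16$. ∎

*Proof of Theorem 6.1.* Let $\delta\le1/2$. We may assume that $\delta n/\sqrt\kappa$ exceeds a large constant, since otherwise the claimed saving is zero.

Choose $c_2$ small. By Lemma 6.3 and Lemma 3.6 applied to $P_{\mathcal H}$, the matrix $S_{\mathcal F}=(P_{\mathcal F})^{-1}$ has condition number at most $3$ with probability at least $0.97$. For small $c_3$, Lemma 3.7 then gives
$$\|\widehat S-S_{\mathcal F}\|=\|\Pi_{\mathcal V}S_{\mathcal F}\|\le C(s/k)\|S_{\mathcal F}\|\le\delta\lambda_{\min}(S_{\mathcal F})$$
with total probability at least $0.96$. By Eq. (3), the output is valid. The algorithm uses $N-s^2$ measurements, and $s^2\ge c\delta^2n^2/\kappa$. Running it with parameters $(4\kappa,\delta/3)$ and applying Lemma 3.4 proves the first assertion.

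Now let $\delta>1/2$. Put $K:=\frac{1+\delta}{1-\delta}>3$ and $\mu:=K/(3\kappa)$. Then
$$A\preceq A+\mu I\preceq\tfrac23KA.$$
The spectrum of $A+\mu I$ lies in a known interval of ratio $2+3\kappa/K$. Measurements of $A$ determine those of $A+\mu I$, so we may apply the first assertion to it with accuracy $1/5$. The result satisfies $\frac45A\preceq\widehat A\preceq\frac45KA$. Hence $\frac54(1-\delta)\widehat A$ satisfies (1). The saving is at least $\lfloor cn^2/(2+3(1-\delta)\kappa)\rfloor$. ∎

## 7 Nonadaptive measurements

Without adaptivity, the exponent of $\kappa$ changes.

**Theorem 7.1.** If $\delta\le1/2$, then $m_{\rm na}\le N-\lfloor c\delta^2n^2/\kappa^{4/3}\rfloor$. Conversely, if $\delta\le\delta_0$, every randomized nonadaptive algorithm for Problem 1.1 needs at least $N-1-C\delta^2n^2/\kappa^{4/3}$ linear measurements.

Section 7.1 proves the first assertion. Sections 7.2 and 7.3 prove the second.

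### 7.1 Algorithm

**Algorithm 2: Nonadaptive spectral sensing.**

1. Set $k\gets\lfloor n/(2\kappa^{2/3})\rfloor$, $\ell\gets c_4\kappa^{-1/3}$ and $s\gets\lfloor c_5\delta k\rfloor$.
2. Draw a uniform $k$-dimensional subspace $\mathcal F$, and explore $\mathcal F^\perp$.
3. Draw $\mathcal V$ on $\mathcal F$ as in Lemma 3.7, and measure the rank-one basis of $\mathcal V^\perp$.
4. If $\operatorname{tr}S_{\mathcal F}<k\ell$, set $\widehat S\gets\Pi_{\mathcal V^\perp}S_{\mathcal F}$. Otherwise set $\widehat S\gets\Pi_{\mathcal V^\perp}A_{\mathcal F}-K_{\mathcal F}$.
5. Return the completion of $\widehat S$.

The trace in line 4 is known because $I\in\mathcal V^\perp$. No measurement depends on an answer.

*Proof of the first assertion.* We may assume that $\delta n/\kappa^{2/3}$ exceeds a large constant. Put $\alpha:=\operatorname{tr}A/n$. Apply Lemma 3.6 to $A$ and $P$, and Lemma 3.7 to $S_{\mathcal F}$ and $A_{\mathcal F}-\alpha I$. All four events hold with probability at least $0.96$. The first gives
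$$\|A_{\mathcal F}-\alpha I\|\le C\sqrt{k/n}\le C\kappa^{-1/3}.$$

If $\operatorname{tr}P\ge C'k\kappa$, then $P_{\mathcal F}$ has condition number at most $3$. Otherwise $\|P_{\mathcal F}\|\le Ck\kappa/n\le C\kappa^{1/3}$. So, for small $c_4$, either $S_{\mathcal F}$ has condition number at most $3$ or $S_{\mathcal F}\succeq\ell I$.

If $\operatorname{tr}S_{\mathcal F}<k\ell$, the first alternative must hold. The error is then at most $C(s/k)\lambda_{\min}(S_{\mathcal F})$.

If $\operatorname{tr}S_{\mathcal F}\ge k\ell$, both alternatives imply $S_{\mathcal F}\succeq\ell I/3$. The error is then
$$\|\Pi_{\mathcal V}(A_{\mathcal F}-\alpha I)\|\le C(s/k)\kappa^{-1/3}\le C(s/k)\lambda_{\min}(S_{\mathcal F}).$$

For small $c_5$, Eq. (3) applies in both cases. The saving is $s^2\ge c\delta^2n^2/\kappa^{4/3}$, and Lemma 3.4 finishes the proof. ∎

### 7.2 Hard distribution

Let $p\ge3$ be a real parameter, and now put $k:=n/p^2$ and $\lambda:=1/(12p^3)$. For $\zeta\in\mathbb R$, draw $X\succ0$ with density proportional to $e^{-U}$, where
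$$U:=\frac n2\|X-\zeta I\|_F^2-k\log\det X.$$
Put $A:=X+\lambda I$ and $P:=A^{-1}$.

Let $\mathcal V$ be a fixed space of traceless symmetric matrices, with orthonormal basis $G_1,\dots,G_D$ and $D\ge1$. Define
$$Q(P):=\sum_{i=1}^D\operatorname{tr}[PG_iPG_i],\qquad Z:=\Pi_{\mathcal V}\nabla U,\qquad J:=\|P^{1/2}ZP^{1/2}\|_*.$$
The function $Q$ is increasing on positive definite matrices in the Loewner order.

**Lemma 7.2.** There are absolute constants $k_0\ge1$ and $C_2$ with the following property. If $p\ge3$ and $n\ge k_0p^2$, one can choose $\zeta=\zeta(n,p)$ so that, for every $\mathcal V$ as above:

1. $\lambda I\preceq A\preceq C_2p^3\lambda I$ with probability at least $0.99$.
2. $Q(P)\ge Dp^2/16$ with probability at least $0.99$.
3. $\|J\|_{L^{4/3}}\le C(n\sqrt D+Dp^2)$.

The proof is in Appendix B.

### 7.3 Proof of the lower bound

**Lemma 7.3.** Let $p\ge3$, $n\ge k_0p^2$, $\kappa\ge C_2p^3$ and $\delta\le1/2$. Suppose a nonadaptive algorithm solves Problem 1.1 with $N-1-D$ linear measurements, where $D\ge1$. Then
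$$\delta\ge c\min\{1,\ p^2\sqrt D/n\}.$$

*Proof.* Fix a seed with success probability at least $0.89$ under the distribution of Lemma 7.2. The common kernel of its measurements contains a $D$-dimensional traceless space $\mathcal V$. The output $\widehat A$ is constant on each coset of $\mathcal V$.

Let $\mathcal E$ be the event that the output is valid and $Q(P)\ge Dp^2/16$. It has probability at least $0.88$. Call a coset *good* if $\mathcal E$ has conditional probability at least $3/4$ on it. By Markov's inequality, the good cosets have total probability at least $1/2$.

Fix a good coset, and let $\nu$ be its conditional law. Then $\widehat A\succ0$. Put
$$\widehat P:=\widehat A^{-1},\qquad H:=\widehat P^{1/2}(A-\widehat A)\widehat P^{1/2}.$$
At any point of $\mathcal E$ we have $\widehat P\succeq\frac23P$ and $\|H\|\le2\delta$. The first inequality gives $Q(\widehat P)\ge Dp^2/36$. Since $H$ is log-concave under $\nu$, the second inequality and Fact 3.3(3) give
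$$\big\|\,\|H\|(1+\|H\|)\,\big\|_{L^4(\nu)}\le C\delta. \tag{9}$$

The vector field $A\mapsto\Pi_{\mathcal V}(\widehat P(A-\widehat A)\widehat P)$ has divergence $Q(\widehat P)$ along the coset. Hence
$$
\begin{aligned}
Q(\widehat P)&=\mathbb E_\nu\langle\widehat P^{1/2}Z\widehat P^{1/2},H\rangle\\
&\le\mathbb E_\nu\big[\|H\|\cdot\|\widehat P^{1/2}A^{1/2}\|^2\cdot J\big]\\
&\le\mathbb E_\nu\big[\|H\|(1+\|H\|)J\big],
\end{aligned}
$$
where the first step is integration by parts, the second uses the duality of the operator and nuclear norms, and the third uses $\widehat P^{1/2}A\widehat P^{1/2}=I+H$.

Integrate over the good cosets. Hölder's inequality, Eq. (9) and Lemma 7.2(3) give
$$Dp^2/72\le C\delta(n\sqrt D+Dp^2),$$
which proves the lemma. ∎

*Proof of the second assertion of Theorem 7.1.* Let the algorithm use $N-1-D$ measurements, and assume $D\ge1$. Set
$$p:=\min\{(\kappa/C_2)^{1/3},(n/k_0)^{1/2}\}.$$

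If $p<3$, then $\kappa$ or $n$ is bounded by a constant. For bounded $\kappa$, Theorem 5.1 gives the assertion. For bounded $n$ and small $\delta_0$, it shows that no measurement can be omitted.

If $p\ge3$, apply Lemma 7.3. The case $p^2=n/k_0$ would give $\delta\ge c/k_0$, which is impossible for small $\delta_0$. So $p^3=\kappa/C_2$. Again because $\delta_0$ is small, the lemma gives $\delta\ge cp^2\sqrt D/n$. Thus $D\le C\delta^2n^2/\kappa^{4/3}$. ∎

## Appendix

**Roadmap.** Appendix A proves Lemmas 3.4, 3.6 and 3.7. Appendix B proves Lemma 7.2.

## A Proofs of Preliminary Lemmas

### A.1 Proof of Lemma 3.4

Let $\Xi$ be a standard Gaussian element of $\mathbb S^n$, and put $\varepsilon:=c\delta/(\kappa\sqrt n)$. With probability at least $0.99$, we have $\|\varepsilon\Xi\|\le\delta/(3\kappa)$. The spectrum of $A+\varepsilon\Xi$ then lies in $[1/(2\kappa),2]$, and any $(1\pm\delta/3)$ approximation of this matrix satisfies (1). So the column algorithm, run on $A+\varepsilon\Xi$, gives a valid output for $A$ with probability at least $0.91$.

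We simulate this run. Orthonormalize the final batch. Together with the matrices $xx^\top$ and $(xy_j^\top+y_jx^\top)/\sqrt2$ from the column queries, it forms an orthonormal sequence $M_1,\dots,M_m$. Given the past, the $t$-th answer is therefore Gaussian with mean $\langle M_t,A\rangle$ and variance $\varepsilon^2$.

Rank-one measurements give $x^\top Ax$ and the final batch exactly. For each $y_j$, one more rank-one measurement gives
$$\frac{(x+\eta y_j)^\top A(x+\eta y_j)-x^\top Ax}{2\eta}=x^\top Ay_j+\frac\eta2y_j^\top Ay_j.$$
Thus $m$ rank-one measurements give every mean to within $\eta$.

Add independent $N(0,\varepsilon^2)$ noise to these values before passing them to the column algorithm. Coupling one answer at a time, the two runs differ with probability at most $m\eta/\varepsilon$. Take $\eta=\varepsilon/(100N)$. If the original queries depend only on the seed, so do the simulated ones. ∎

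### A.2 Proof of Lemma 3.6

Let $B_0$ be the traceless part of $B$. Then $\|B_0\|\le\|B\|$ and $\|B_0\|_F^2\le\|B\|\operatorname{tr}B$. Take $\mathcal F$ to be the range of an $h\times k$ Gaussian matrix $\Omega$, with orthonormal basis $\Omega(\Omega^\top\Omega)^{-1/2}$.

Apply Fact 3.5(1) with $t=Ck$ to the points of a $1/4$-net of the unit sphere of size at most $9^k$. With probability at least $0.995$,
$$\|\Omega^\top B_0\Omega\|\le C(\sqrt k\|B_0\|_F+k\|B_0\|).$$
Fact 3.5(3) now gives the stated bound. If $\operatorname{tr}B\ge C'k\|B\|$ with $C'$ large, that bound is at most $\operatorname{tr}B/(2h)$, so the condition number is at most $3$. ∎

### A.3 Proof of Lemma 3.7

Put $r:=\lfloor k/(2s)\rfloor\ge k/(4s)$. Take disjoint $k\times s$ column blocks $Y_1,Z_1,\dots,Y_r,Z_r$ of a Haar matrix $O\in SO(k)$. Define
$$\mathcal V:=\Big\{\sum_{l=1}^r(Y_lKZ_l^\top+Z_lK^\top Y_l^\top):K\in\mathbb R^{s\times s}\Big\}.$$
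Its elements are traceless. The element with parameter $K$ has operator norm $\|K\|$.

**Rank-one basis.** Write $y_{l,i}$ and $z_{l,j}$ for the columns of $Y_l$ and $Z_l$. Use the following vectors $u$:

- every column of $O$;
- every sum of two distinct columns, except the sums $y_{l,i}+z_{l,j}$;
- the vectors $y_{l,i}+z_{l,j}+y_{1,i}-z_{1,j}$, for $2\le l\le r$ and $i,j\le s$.

Each satisfies $\sum_lY_l^\top uu^\top Z_l=0$, so $uu^\top\in\mathcal V^\perp$. In the basis $O$, each matrix $uu^\top$ has a nonzero entry at which all earlier ones vanish. They are therefore independent. Their number is $k(k+1)/2-s^2$, so they form a basis.

**Norm bound.** The projection $\Pi_{\mathcal V}B$ has parameter $K=\frac1r\sum_lY_l^\top BZ_l$. For fixed unit vectors $x,x'\in\mathbb R^s$, the quantity $x^\top Kx'$ has mean zero. By Cauchy–Schwarz, it is $\sqrt{2/r}\,\|B\|$-Lipschitz in $O$. Fact 3.5(4) and a union bound over two nets of size at most $9^s$ give
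$$\|K\|\le C\|B\|\sqrt{s/(kr)}\le C(s/k)\|B\|$$
with probability at least $0.99$. ∎

## B Proofs for the Nonadaptive Hard Distribution

Throughout this appendix, $k=n/p^2\ge k_0$ with $k_0$ large. We have
$$\nabla U=n(X-\zeta I)-kR,\qquad\nabla^2U[G,G]=n\|G\|_F^2+k\operatorname{tr}[RGRG].$$

### B.1 Moments of the spectrum

**Claim B.1.** For every $\zeta$ and every $h\in\{\operatorname{tr}R,\operatorname{tr}P,\operatorname{tr}P^{2/3},Q(P)\}$,
$$\|h\|_{L^8}\le2\mathbb Eh,\qquad\Pr[h<\mathbb Eh/2]\le0.01.$$

*Proof.* Each $h$ has $-\nabla h\succeq0$. It is homogeneous of degree between $-2$ and $0$, either in $X$ or in $A\succeq X$. By Euler's identity,
$$\|X^{1/2}(\nabla h)X^{1/2}\|_F\le-\langle X,\nabla h\rangle\le2h.$$
Fact 3.3(1), with the second term of the Hessian, gives $\operatorname{Var}(h^j)\le(4j^2/k)\mathbb Eh^{2j}$ for $j=1,2,4$. These moments are finite because $k$ is large. Iterating
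$$\mathbb Eh^{2j}\le(1-4j^2/k)^{-1}(\mathbb Eh^j)^2$$
gives the first bound. Chebyshev's inequality gives the second. ∎

**Claim B.2.** There is $\zeta$ such that $\|A\|\le C$ with probability at least $0.99$, and
$$np/2\le\mathbb E\operatorname{tr}P\le np,\qquad\mathbb E\operatorname{tr}P^{2/3}\le Cn,\qquad\mathbb E\|\nabla U\|_F^2\le5n^3.$$

*Proof.* **Choice of $\zeta$.** Orthogonal invariance gives $\mathbb EX=\bar xI$ with $\bar x>0$. By Fact 3.3(2) and a net of size $9^n$, we have $\|X-\bar xI\|\le C_3$ with probability at least $0.99$. Here $C_3$ does not depend on $\zeta$. The first identity in Eq. (2) reads
$$n^2(\bar x-\zeta)=k\,\mathbb E\operatorname{tr}R.$$

At $\zeta=-1$, this gives $\mathbb E\operatorname{tr}R\ge np^2>np$. At $\zeta=C_3+1$, it gives $X\succeq I$ with probability at least $0.99$. Claim B.1 then implies $\mathbb E\operatorname{tr}R\le2n<np$.

By continuity, some $\zeta\in[-1,C_3+1]$ has $\mathbb E\operatorname{tr}R=np$. Fix it. Then $\bar x=\zeta+1/p\le C$, which proves the bound on $\|A\|$.

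**The trace of $P$.** The second identity in Eq. (2) reads
$$\tfrac12\mathbb E\big[(\operatorname{tr}R_z)^2+\operatorname{tr}R_z^2\big]=k\,\mathbb E\operatorname{tr}[RR_z]+n\zeta\,\mathbb E\operatorname{tr}R_z-n\,\mathbb E\operatorname{tr}[XR_z]. \tag{10}$$
Claim B.1 gives $\mathbb E(\operatorname{tr}R)^2\le4n^2p^2$. At $z=0$, Eq. (10) therefore yields
$$k\,\mathbb E\operatorname{tr}R^2\le4n^2p^2+n^2p+n^2,$$
so $\mathbb E\operatorname{tr}R^2\le6np^4$. Since $R-\lambda R^2\preceq P\preceq R$ and $\lambda=1/(12p^3)$, we obtain $np/2\le\mathbb E\operatorname{tr}P\le np$.

**The fractional moment.** Put $g(z):=\mathbb E\operatorname{tr}R_z$. For $z>0$, Eq. (10) gives $g(z)^2/2\le n^2/(pz)+Cng(z)$. Together with $R_z\preceq R$ and $R_z\preceq I/z$, this shows
$$g(z)\le\min\big\{np,\ Cn(1+(pz)^{-1/2}),\ n/z\big\}.$$
Use these three bounds on $(0,p^{-3}]$, $[p^{-3},1]$ and $[1,\infty)$, respectively. Then
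$$\mathbb E\operatorname{tr}P^{2/3}\le\mathbb E\operatorname{tr}R^{2/3}=\frac{\sin(2\pi/3)}\pi\int_0^\infty z^{-2/3}g(z)\,dz\le Cn.$$

**The gradient.** Integration by parts gives
$$\mathbb E\|\nabla U\|_F^2=\mathbb E\Delta U=nN+\tfrac k2\mathbb E\big[(\operatorname{tr}R)^2+\operatorname{tr}R^2\big]\le n^3+4kn^2p^2=5n^3.\qquad∎$$

### B.2 Averaging over eigenvectors

Condition on the eigenvalues of $X$. Its eigenvectors $o_1,\dots,o_n$ may be taken to be the columns of a Haar orthogonal matrix $O$. Both $P$ and $\nabla U$ are diagonal in this basis. Write $\pi_a$ for the eigenvalues of $P$.

The traceless symmetric matrices form an irreducible representation of the orthogonal group, of dimension $N-1$. So for fixed traceless $G$ and $B$,
$$\mathbb E_O\langle O^\top GO,B\rangle=0,\qquad\mathbb E_O\langle O^\top GO,B\rangle^2=\frac{\|G\|_F^2\|B\|_F^2}{N-1}. \tag{11}$$
In particular, for all $a,b,i$,
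$$\frac1{2(N-1)}\le\mathbb E_O(o_a^\top G_io_b)^2\le\frac1{N-1}. \tag{12}$$

Put $\Gamma:=\sum_iG_i^2$ and $\gamma:=2/(n+1)$. Note that $\Gamma\succeq0$ and $\operatorname{tr}\Gamma=D$.

**Claim B.3.** Let $y(o):=\sum_i(o^\top G_io)G_io-\gamma\Gamma o$. For a uniform unit vector $o$, we have $\mathbb E\|y(o)\|^2\le6D/n^3$.

*Proof.* Let $g$ be a standard Gaussian vector. Since the $G_i$ are traceless, Wick's formula shows that
$$w(g):=\sum_i(g^\top G_ig)G_ig-2\Gamma g$$
is the Wick-ordered cubic with coefficient tensor $\sum_iG_i\otimes G_i$. This tensor has squared norm $D$, so $\mathbb E\|w(g)\|^2\le3!\,D$.

Write $g=\rho o$ with $\rho=\|g\|$. Since $\mathbb E\rho^3=(n+1)\mathbb E\rho$, we have $\mathbb E[w(g)\mid o]=(\mathbb E\rho^3)\,y(o)$. The claim follows from Jensen's inequality and $\mathbb E\rho^3\ge n^{3/2}$. ∎

**Claim B.4.** Given the eigenvalues of $X$,
$$(\mathbb E_OJ^2)^{1/2}\le C\frac{\|\nabla U\|_F}{n^2}\Big(\sqrt D\,(\operatorname{tr}P^{2/3})^{3/2}+D\,(\|P\|\operatorname{tr}P)^{1/2}\Big).$$

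*Proof.* Let $B=\sum_au_ao_ao_a^\top$ be the traceless part of $\nabla U$. Then $\sum_au_a=0$, $\|u\|\le\|\nabla U\|_F$ and $Z=\Pi_{\mathcal V}B$. With $Y_{ab}:=\sum_i(o_a^\top G_io_b)G_i$, we have
$$o_a^\top Zo_b=\sum_ju_j\,o_j^\top Y_{ab}o_j.$$
Split $Z=Z_1+Z_2+Z_3$, where
$$Z_1:=\gamma(\Gamma B+B\Gamma),\qquad Z_2:=\sum_au_a\Big(\sum_i(o_a^\top G_io_a)^2-2\gamma\,o_a^\top\Gamma o_a\Big)o_ao_a^\top.$$
Separating the terms with $j\in\{a,b\}$ shows that
$$o_a^\top Z_3o_b=\sum_{j\notin\{a,b\}}u_j\,o_j^\top Y_{ab}o_j+\mathbf 1_{a\ne b}\big(u_a\,o_b^\top y(o_a)+u_b\,o_a^\top y(o_b)\big). \tag{13}$$
We bound the three contributions to $J$ in $L^2(O)$.

**Part 1.** By Cauchy–Schwarz for the nuclear norm,
$$
\begin{aligned}
\|P^{1/2}\Gamma BP^{1/2}\|_*^2&\le\|P^{1/2}\Gamma^{1/2}\|_F^2\,\|\Gamma^{1/2}BP^{1/2}\|_F^2\\
&=\Big(\sum_a\pi_a\,o_a^\top\Gamma o_a\Big)\Big(\sum_b\pi_bu_b^2\,o_b^\top\Gamma o_b\Big).
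\end{aligned}
$$
We have $\mathbb E(o_a^\top\Gamma o_a)^2\le3D^2/n^2$. Hence $Z_1$ contributes at most $CDn^{-2}\|u\|(\|P\|\operatorname{tr}P)^{1/2}$.

**Part 2.** Fact 3.5(1) gives $\mathbb E(g^\top G_ig)^4\le C$, and hence $\mathbb E(o_a^\top G_io_a)^4\le C/n^4$. So the bracket in the definition of $Z_2$ has $L^2$ norm at most $CD/n^2$. Thus $Z_2$ contributes at most
$$CDn^{-2}\sum_a\pi_a|u_a|\le CDn^{-2}\|u\|(\|P\|\operatorname{tr}P)^{1/2}.$$

**Part 3.** Condition on $o_a$ and $o_b$. The remaining columns form a Haar basis of their orthogonal complement, which has dimension $n'\ge n-2$. Let $\widetilde Y$ be the compression of $Y_{ab}$ to that complement. Because $Y_{ab}$ is traceless and $\sum_ju_j=0$,
$$|\operatorname{tr}\widetilde Y|\le\sqrt2\|Y_{ab}\|_F,\qquad\Big|\sum_{j\notin\{a,b\}}u_j\Big|\le\sqrt2\|u\|.$$
So the conditional mean of the first sum in Eq. (13) is at most $2\|u\|\|Y_{ab}\|_F/n'$ in absolute value. By Eq. (11) in dimension $n'$, its conditional variance is at most $C\|u\|^2\|Y_{ab}\|_F^2/n^2$. Eq. (12) gives $\mathbb E\|Y_{ab}\|_F^2\le CD/n^2$.

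For $a\ne b$, Claim B.3 gives $\mathbb E(o_b^\top y(o_a))^2\le6D/(n^3(n-1))$. Altogether, for all $a,b$,
$$\mathbb E_O(o_a^\top Z_3o_b)^2\le CD\|u\|^2/n^4.$$
Hölder's inequality for Schatten norms, with exponents $4,2,4$, now yields
$$
\begin{aligned}
\mathbb E_O\|P^{1/2}Z_3P^{1/2}\|_*^2&\le\operatorname{tr}P^{2/3}\cdot\mathbb E_O\|P^{1/3}Z_3P^{1/3}\|_F^2\\
&\le C(\operatorname{tr}P^{2/3})^3D\|u\|^2/n^4.
\end{aligned}
$$
Adding the three parts proves the claim. ∎

### B.3 Proof of Lemma 7.2

Take $\zeta$ from Claim B.2. It does not depend on $\mathcal V$. Part 1 follows from the bound $\|A\|\le C$ and $p^3\lambda=1/12$.

For Part 2, Eq. (12) and Claim B.2 give
$$\mathbb EQ(P)=\sum_{i,a,b}\mathbb E\big[\pi_a\pi_b(o_a^\top G_io_b)^2\big]\ge\frac{D\,\mathbb E(\operatorname{tr}P)^2}{2(N-1)}\ge\frac{Dp^2}8.$$
Now apply Claim B.1.

For Part 3, apply Hölder's inequality to Claim B.4, with $\frac34=\frac12+\frac14$. Claims B.1 and B.2 give
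$$\big\|\,\|\nabla U\|_F\big\|_{L^2}\le Cn^{3/2},\qquad\|\operatorname{tr}P^{2/3}\|_{L^6}\le Cn,\qquad\|\operatorname{tr}P\|_{L^2}\le2np.$$
Also $\|P\|\le1/\lambda=12p^3$. Therefore
$$\|J\|_{L^{4/3}}\le Cn^{-1/2}\big(\sqrt D\,n^{3/2}+D\sqrt{np^4}\big)=C(n\sqrt D+Dp^2).\qquad∎$$
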